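# A Short Proof of Uniform Convergence for Simulated Maximum Entropy Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim and Lee (2012) approximate a maximum entropy (maxent) distribution by reweighting a random sample from a reference density. Their main theorem states that the weighted distribution function converges uniformly in probability. We give a short proof, assuming only that the moment functions are continuous and that the population dual problem has a unique solution. Once the sample is sorted, Fatou's lemma gives convergence of the multipliers, and Scheffé's identity gives convergence of the weights. The only probabilistic tools are the classical Glivenko-Cantelli theorem and the strong law for one scalar average. The proof yields almost sure convergence, shows that the estimator eventually exists, and does not require the dual objective to be finite near its minimizer.

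**Keywords** Maximum entropy, Exponential tilting, Quantile function, Strong consistency

**JEL Classification** C13, C15

## 1. INTRODUCTION

The maximum entropy principle (Jaynes, 1957) selects a distribution when only some of its moments are known. Kim and Lee (2012) compute this distribution by drawing a sample from a reference density and tilting the sample weights until the moments match. Their main result, Theorem 4, is that the weighted distribution function converges uniformly to its population counterpart. This paper gives a simpler proof.

Results of this kind go back at least to Haberman (1984), who obtained almost sure weak convergence of the reweighted sample under regularity conditions. For a continuous limit, this implies uniform convergence. Tanaka and Toda (2015) prove weak convergence and error bounds for entropy-adjusted discretizations. They combine duality, Pinsker's inequality and a quadratic lower bound on the dual objective that holds in all directions. Bachoc et al. (2023) obtain a Wasserstein rate under boundedness conditions. For a penalized version of the problem, King-Roskamp et al. (2024) prove consistency through epi-convergence.

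The common difficulty is that the weights depend on a multiplier estimated from the same sample, so the law of large numbers does not apply to them directly. Kim and Lee start from a law of large numbers at every value of the multiplier. They make it locally uniform by the convexity lemma (Pollard, 1991) and invoke the consistency argument for minimum contrast estimators. They then substitute the estimate into the normalizing constant and into each value of the distribution function, and finally repeat the Glivenko-Cantelli argument. The substitutions need a further uniform estimate, left implicit there, because the functions being evaluated change with the sample size.

Our proof replaces this chain with three observations: (1) the sorted sample, viewed as a function on $(0,1)$, converges almost everywhere; (2) Fatou's lemma then forces any multiplier that does as well in the sample as the true one to approach it; (3) the same comparison bounds the total mass of the unnormalized weights, so they converge in $L^1$. The last fact controls the normalizing constant and all values of the distribution function at once. We need no uniform convergence of the objective, no theorem on convergence of minimizers, no curvature bound and no Pinsker inequality.

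Each device is classical. The first is the one-dimensional representation of Skorokhod (1956), which Shapiro (2013) used to study sample optimization problems. One-sided bounds in consistency proofs go back to Wald (1949) and underlie the epi-convergence approach (King and Wets, 1991; Hess, 1996). The use of convexity to move a point onto a small sphere follows Hjort and Pollard (1993). The $L^1$ identity is that of Scheffé (1947). Our contribution is the way these are combined, and we do not claim almost sure consistency as new.[^1]

Section 2 sets up the problem, and Section 3 contains the proof. Section 4 applies the same argument to uniform reference densities on growing intervals. Section 5 concludes. Theorems 3 and 4 and Proposition 5 carry the numbers of their counterparts in Kim and Lee (2012).

## 2. THE MAXENT DENSITY AND ITS SAMPLE ANALOGUE

Let $c:\mathbb R\to\mathbb R^m$ be a continuous vector of moment functions, and let $d\in\mathbb R^m$ contain the prescribed moments. Let $X_1,X_2,\ldots$ be independent draws from a reference density $q$. We write $Q$ for their distribution and $Q_n$ for the empirical distribution of the first $n$ draws, using the same symbol for a measure and its distribution function.

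The population and sample cross-entropy problems are

$$\min_p\int p(x)\log\frac{p(x)}{q(x)}\,dx\quad\text{subject to}\quad\int c(x)p(x)\,dx=d,\tag{1}$$

$$\min_{\mathbf p}\sum_{i=1}^n p_i\log(np_i)\quad\text{subject to}\quad\sum_{i=1}^n c(X_i)p_i=d,\tag{2}$$

over probability densities and probability vectors, respectively. Put $\rho(x,\lambda)=\exp\{\lambda'(c(x)-d)\}$. The dual problems minimize the convex functions

$$L(\lambda)=\int\rho(x,\lambda)q(x)\,dx,\qquad L_n(\lambda)=\frac1n\sum_{i=1}^n\rho(X_i,\lambda),$$

where $L$ may take the value $+\infty$.

**Assumption A.** *The function $L$ has a unique minimizer $\lambda^*$ on $\mathbb R^m$.*

Note that $0<L(\lambda^*)\le L(0)=1$. Kim and Lee also take $\lambda^*$ to be the unique dual solution, and they assume in addition that $L$ is finite on an open set. Minimizing only over that set makes no difference, since a unique minimizer of a convex function on an open set is its unique global minimizer.

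Let $\hat\lambda_n^*$ be the minimizer of $L_n$ when there is exactly one, and zero otherwise.[^2] Theorem 3 shows that the second case almost surely occurs only finitely often. The target and its estimate are[^3]

$$p^*(x)=\frac{\rho(x,\lambda^*)q(x)}{L(\lambda^*)},\qquad P^*(t)=\int_{-\infty}^t p^*(x)\,dx,\tag{3}$$

$$\hat p_{i,n}^*=\frac{\rho(X_i,\hat\lambda_n^*)}{nL_n(\hat\lambda_n^*)},\qquad \hat P_n^*(t)=\sum_{i=1}^n\hat p_{i,n}^*\mathbf 1\{X_i\le t\}.\tag{4}$$

The following standard facts serve only to settle uniqueness and to connect these formulas with (1) and (2).

**Proposition 1.** *(a) If distinct points $\lambda$ and $\theta$ both minimize $\int\rho(x,\cdot)\,d\nu(x)$ for a finite measure $\nu$, then $(\lambda-\theta)'(c-d)=0$ $\nu$-a.e. Hence the whole line through them consists of minimizers.*

*(b) If $\hat\lambda_n^*$ minimizes $L_n$, the weights in (4) are the unique solution of (2). If $L$ is finite near $\lambda^*$, then $p^*$ is the unique solution of (1).*

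*Proof.* (a) Otherwise, strict convexity of the exponential would give a smaller value at $(\lambda+\theta)/2$.

(b) The condition $\nabla L_n(\hat\lambda_n^*)=0$ says that the weights are feasible. Every feasible $\mathbf p$ satisfies

$$\sum_i p_i\log(np_i)=\sum_i p_i\log\frac{p_i}{\hat p_{i,n}^*}-\log L_n(\hat\lambda_n^*).$$

By Jensen's inequality, the sum on the right is nonnegative and vanishes only at the weights (4). If $L$ is finite near $\lambda^*$, it can be differentiated there under the integral sign, and the same calculation applies to (1). □

## 3. A SHORT PROOF OF CONVERGENCE

Assumption A holds throughout the proof. By the Glivenko-Cantelli theorem and the strong law of large numbers, with probability one

$$\Delta_n:=\sup_t|Q_n(t)-Q(t)|\to0\qquad\text{and}\qquad L_n(\lambda^*)\to L(\lambda^*).\tag{5}$$

Fix a sample path satisfying (5). The rest of the argument is deterministic.

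For $0<u<1$, define the quantile functions

$$Y(u)=\inf\{t:Q(t)\ge u\},\qquad Y_n(u)=\inf\{t:Q_n(t)\ge u\}.$$

Thus $Y_n$ lists the sample in increasing order. Since $Y(u)\le t$ exactly when $u\le Q(t)$, and likewise for $Y_n$, every Borel function $f\ge0$ satisfies

$$\int_{\{x\le t\}}f\,dQ=\int_0^{Q(t)}f(Y)\,du,\qquad\int_{\{x\le t\}}f\,dQ_n=\int_0^{Q_n(t)}f(Y_n)\,du\tag{6}$$

for all $t\le\infty$. Also, $Q-\Delta_n\le Q_n\le Q+\Delta_n$ gives

$$Y(u-\Delta_n)\le Y_n(u)\le Y(u+\Delta_n)$$

once $\Delta_n<\min(u,1-u)$. The monotone function $Y$ has at most countably many discontinuities, so $Y_n\to Y$ a.e.

**Lemma 2.** *Let $\lambda_n$ be any sequence with $L_n(\lambda_n)\le L_n(\lambda^*)$ for all large $n$. Then $\lambda_n\to\lambda^*$, and $h_n=\rho(Y_n,\lambda_n)$ converges to $h=\rho(Y,\lambda^*)$ in $L^1(0,1)$.*

*Proof.* Suppose that $|\lambda_n-\lambda^*|\ge\varepsilon>0$ for infinitely many $n$. For these $n$, let $\theta_n$ be the point of the segment $[\lambda^*,\lambda_n]$ at distance $\varepsilon$ from $\lambda^*$. By convexity, $L_n(\theta_n)\le L_n(\lambda^*)$ when $n$ is large. Pass to a subsequence along which $\theta_n\to\theta$, so that $\theta\ne\lambda^*$. Since $\rho$ is continuous, (6), Fatou's lemma and (5) give

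$$L(\theta)=\int_0^1\lim\rho(Y_n,\theta_n)\,du\le\liminf L_n(\theta_n)\le L(\lambda^*).$$

This contradicts Assumption A. Hence $\lambda_n\to\lambda^*$, and so $h_n\to h$ a.e.

By (6), $\int h_n=L_n(\lambda_n)\le L_n(\lambda^*)$ for large $n$, and $\int h=L(\lambda^*)$. Therefore

$$\|h_n-h\|_1=\int(h_n-h)+2\int(h-h_n)^+\le L_n(\lambda^*)-L(\lambda^*)+2\int(h-h_n)^+.$$

The right side tends to zero by (5) and dominated convergence, because $0\le(h-h_n)^+\le h$. □

Both convergence theorems now follow.

**Theorem 3.** *Under Assumption A, with probability one, $L_n$ has a unique minimizer for all large $n$, and $\hat\lambda_n^*\to\lambda^*$.*

*Proof.* The closed sets $S_n=\{\lambda:L_n(\lambda)\le L_n(\lambda^*)\}$ contain $\lambda^*$. By Lemma 2, every choice of points $\lambda_n\in S_n$ converges to $\lambda^*$, so $S_n$ is bounded for all large $n$. The continuous function $L_n$ then attains its minimum in $S_n$. The minimizer is unique by Proposition 1(a), since $S_n$ contains no line, and it converges by Lemma 2. □

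**Theorem 4.** *Under Assumption A,*

$$\sup_{t\in\mathbb R}|\hat P_n^*(t)-P^*(t)|\longrightarrow0$$

*almost surely, and hence in probability.*

*Proof.* Apply Lemma 2 with $\lambda_n=\hat\lambda_n^*$, and put $H_n(v)=\int_0^v h_n$ and $H(v)=\int_0^v h$. By (6),

$$\hat P_n^*(t)=\frac{H_n(Q_n(t))}{H_n(1)},\qquad P^*(t)=\frac{H(Q(t))}{H(1)}.$$

We have $|H_n-H|\le\|h_n-h\|_1$ on $[0,1]$ and $0\le\hat P_n^*\le1$. Consequently,

$$\begin{aligned}H(1)\,|\hat P_n^*(t)-P^*(t)|&\le|H(1)-H_n(1)|+|H_n(Q_n(t))-H(Q(t))|\\&\le2\|h_n-h\|_1+|H(Q_n(t))-H(Q(t))|.\end{aligned}$$

The first term tends to zero by Lemma 2. The second tends to zero uniformly in $t$, because $H$ is uniformly continuous on $[0,1]$ and $\Delta_n\to0$. Finally, $H(1)=L(\lambda^*)>0$. □

This completes the proof. We add two remarks on its scope.

**Remark 1.** Theorem 4 remains true if $L$ has several minimizers, with (3) and (4) computed from any minimizers. To see this, keep a maximal set of components of $c-d$ that is linearly independent modulo $Q$-null functions. The family of functions $\rho(\cdot,\lambda)$ is unchanged outside one $Q$-null set, and almost surely no $X_i$ lies in that set. By Proposition 1(a), the reduced problem satisfies Assumption A and gives the same distributions (3) and (4).

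**Remark 2.** The proof covers cases in which $L_n$ converges uniformly on no neighborhood of $\lambda^*$. Take $q(x)\propto e^{-x}(1+x)^{-3}$ on $x\ge0$, with $c(x)=x$ and $d=1$. Then $L(\lambda)=\infty$ for $\lambda>1$. The density $2(1+x)^{-3}$ has mean one, so for $\lambda<1$ Jensen's inequality gives

$$\frac{L(\lambda)}{L(1)}=\int_0^\infty e^{(\lambda-1)(x-1)}\,\frac{2\,dx}{(1+x)^3}>1.$$

Thus Assumption A holds with $\lambda^*=1$, on the boundary of the set where $L$ is finite.

## 4. UNIFORM REFERENCE DENSITIES

To approximate a maxent density on the whole line, Kim and Lee take $q$ uniform on $[-M,M]$ with $M$ large. We mark the resulting quantities with a subscript $M$.

Suppose that $K(\lambda)=\int_{\mathbb R}\rho(x,\lambda)\,dx$ has a finite minimum, attained at a unique point $\lambda_\infty^*$. Put $p_\infty^*=\rho(\cdot,\lambda_\infty^*)/K(\lambda_\infty^*)$, with distribution function $P_\infty^*$. Whenever $p_\infty^*$ satisfies the moment conditions, the calculation in Proposition 1(b) shows that it is the maxent density.

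**Proposition 5.** *Under this assumption on $K$, Assumption A holds for all large $M$. As $M\to\infty$, we have $\lambda_M^*\to\lambda_\infty^*$ and $p_M^*\to p_\infty^*$ in $L^1(\mathbb R)$. Hence, for each $\varepsilon>0$ and each sufficiently large fixed $M$, almost surely*

$$\limsup_{n\to\infty}\Big(|\hat\lambda_{n,M}^*-\lambda_\infty^*|+\sup_t|\hat P_{n,M}^*(t)-P_\infty^*(t)|\Big)\le\varepsilon.$$

*Proof.* Up to the factor $2M$, the population dual objective is the continuous convex function $K_M(\lambda)=\int_{-M}^M\rho(x,\lambda)\,dx$. Take any sequence $M_k\to\infty$. Monotone convergence gives $K_{M_k}(\lambda_\infty^*)\to K(\lambda_\infty^*)$. Also, whenever $\theta_k\to\theta$,

$$\rho(x,\theta_k)\mathbf 1\{|x|\le M_k\}\to\rho(x,\theta)\quad\text{for every }x.$$

Together with uniqueness of $\lambda_\infty^*$ and Proposition 1(a), these are all the properties used to prove Lemma 2 and Theorem 3. Those proofs therefore apply with $K_{M_k}$, $K$ and $\mathbb R$ in place of $L_n$, $L$ and $(0,1)$. They show that $K_{M_k}$ eventually has a unique minimizer, that this minimizer tends to $\lambda_\infty^*$, and that the corresponding integrands converge in $L^1(\mathbb R)$. Dividing by their integrals gives $p_{M_k}^*\to p_\infty^*$ in $L^1$.

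Since the sequence $M_k$ was arbitrary, the assertions about $M$ follow. The final bound follows from Theorems 3 and 4 and the triangle inequality. □

## 5. CONCLUSION

Sorting the sample places the empirical and population problems on the same interval. For continuous moment functions and a unique dual solution, the single inequality $L_n(\hat\lambda_n^*)\le L_n(\lambda^*)$ then gives convergence of both the multipliers and the weights. This proves the theorem of Kim and Lee (2012) in almost sure form. The argument gives no rate of convergence. For rates under further conditions, see Tanaka and Toda (2015) and Bachoc et al. (2023).

[^1]: Our detailed comparison is with the proofs of Kim and Lee (2012) and Tanaka and Toda (2015). We cite Haberman (1984) for its result and have not examined its proof.

[^2]: This definition is measurable. By convexity and Proposition 1(a), $L_n$ has a unique minimizer lying in a given open ball exactly when its infimum over the ball is smaller than its infimum over the boundary. Both infima can be taken over countable dense sets.

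[^3]: These agree with the formulas of Kim and Lee, since the factor $e^{-\lambda'd}$ cancels. The factor $q(x)$ appears in their Proposition 1 but is omitted from the last integral in their equation (9).
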